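# Clustering of Neural Bandits without a Cluster Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In Clustering of Neural Bandits, $n$ users have arbitrary reward functions, and each item splits them into about $q$ groups whose rewards differ by a known gap $\gamma$. This paper determines how much such item-dependent structure is worth, and shows that it can be exploited without knowing or assuming it. We give a reduction, A-CNB, from this problem to single-user online prediction. It applies to any function class with finite online covers, any item sequence fixed in advance, and any population of uniformly arriving users. Up to logarithmic factors, its regret is the cost of learning $q$ functions accurately, plus the cost of learning $n$ functions to accuracy $\gamma$ only, plus the distances of the rewards from the function class and from a clustered population. The bound holds for all $q$ and $\gamma$ at once. For every polynomial entropy exponent, we prove a matching lower bound against learners that are told the cluster parameters. Adapting to the unknown structure therefore costs only logarithmic factors.

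## 1 Introduction

A recommender that learns each user separately repeats the same work many times, while one that pools all users ignores their differences. Clustering of bandits [10, 11, 14] lies between these extremes. In its most flexible form the clusters depend on the item, so two users may agree on one genre and disagree on another. Ban et al. [7] posed this problem for arbitrary reward functions as Clustering of Neural Bandits (CNB). They aimed for regret governed by the number of clusters $q$ instead of the number of users $n$, even under adversarial contexts.

Two obstacles remain. First, the cost of finding the clusters has to be counted. The analysis in [7] supposes that the estimated clusters are correct (Lemma A.8 there).

Second, the gap assumption conflicts with neural reward functions. Suppose $h_u$ and $h_v$ are continuous on a connected item space and $|h_u-h_v|$ never lies in $(0,\gamma)$. Then the two users agree everywhere or nowhere. Clusters can change with the item only by passing through arbitrarily small gaps.

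We therefore make no cluster assumption. We measure how far the population is from being clustered, and compete with the best choice of $q$ and $\gamma$ in hindsight.

**Methodology.** There are three challenges.

1. *Deciding when to stop sharing.* Thin exploration of every user may reveal nothing about any of them, and heavy exploration forfeits the gain from sharing. We audit users at very unequal random rates. At each accuracy level, the first failed audit moves the whole population to individual learning.
2. *Handling clusters of unknown number and size.* We group clusters by size and tune exploration to the observed traffic of each group.
3. *Preventing errors from compounding.* We use nested, randomly shifted grids. Once a coarse level separates two clusters, finer levels cannot merge them, and a true cluster is rarely split.

**Theoretical analysis.** We prove three results.

1. An instance-dependent bound that needs no realizability, gap, context diversity or nonsingular kernel matrix (Theorem 5.1).
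2. For parametric classes of bounded eluder dimension, a leading term of order $\sqrt{qT}$ with the gap unknown. The number of users enters only through logarithms and a term that is polylogarithmic in $T$ (Theorem 5.2).
3. The minimax regret for classes of polynomial entropy, jointly in all parameters, attained by one algorithm (Theorem 6.1).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the algorithm, Sections 5 and 6 give the upper and lower bounds, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Clustering of bandits.** The closest works are [7] and the CAB algorithm of Gentile et al. [11]. CAB treats item-dependent clusters with linear rewards in dimension $d$, $K$ arms and a known gap. With uniform users and i.i.d. contexts of smallest eigenvalue $\lambda$, its regret is $\widetilde O(d\sqrt{KqT}+Kn^2d^{3/2}/(\lambda\gamma)^2)$. We borrow its ideas of updating every member of a cluster and of averaging inverse cluster sizes.

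Li et al. [15] handle an unknown gap for item-independent linear clusters with i.i.d. contexts, at an additive cost of $\widetilde O(nd/(\gamma^5\lambda^2))$. Item-independent clusters are also studied in [12, 16].

**Neural bandits.** NeuralUCB [21] depends on the effective dimension of the neural tangent kernel (NTK). Foster and Rakhlin [9], building on Abe and Long [1], handle general classes and obtain the minimax rates for polynomial entropy with one user. Our lower bound uses their device of hiding a few good arms among many contexts.

**Other related works.** Adapting to cluster structure is a model selection problem. For general nested classes, model selection in contextual bandits has an unavoidable price [17]. Our algorithm escapes it because a random sample of users represents the population.

The audit adapts precision sampling from streaming algorithms [3]. Layered elimination comes from [5], and shifted grids from [4]. Our base learner combines defensive forecasting [20] with a disagreement filter like that of [2]. Online covers come from [8, 18].

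## 3 Problem: Clustering of Neural Bandits without a Gap

There are $n$ users and $T$ rounds. An adversary fixes in advance the items $x_{t,1},\dots,x_{t,K}$ offered in each round and the mean rewards $h_u(t,a)\in[0,1]$. Items may repeat, even with different means.

In round $t$, a user $u_t$ is drawn uniformly from $[n]$. The learner sees $u_t$ and the items, picks $a_t$, and observes $r_{t,a_t}$. The reward $r_{t,a}\in[0,1]$ has mean $h_{u_t}(t,a)$. Users and rewards are independent across rounds. The regret is
$$\mathbf R_T=\mathbb E\sum_{t=1}^T\Big(\max_a h_{u_t}(t,a)-h_{u_t}(t,a_t)\Big).$$

Uniform arrivals are assumed in [10, 11], though not in [7]. Some independence between users and items is needed. Otherwise each user could be shown only items on which that user forms a singleton cluster.

The learner has a class $\mathcal F$ of functions from items to $[0,1]$. Two quantities describe an instance, and the learner knows neither.

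**Definition 3.1 (Regression error).** For $\varepsilon\ge0$,
$$S(\varepsilon)=\frac1n\sum_u\inf_{f\in\mathcal F}\sum_{t,a}\big(|f(x_{t,a})-h_u(t,a)|-\varepsilon\big)_+.$$

**Definition 3.2 (Clustering error).** For $q\ge1$, $\gamma\in(0,1]\cup\{\infty\}$ and $\varepsilon\ge0$,
$$D(q,\gamma,\varepsilon)=\inf_{(V_{t,a})}\ \frac1n\sum_u\sum_{t,a}\big(\operatorname{dist}(h_u(t,a),V_{t,a})-\varepsilon\big)_+ .$$
The infimum is over nonempty sets $V_{t,a}\subset[0,1]$ whose points are at least $\gamma$ apart and whose average size is at most $q$. The value $\gamma=\infty$ means that every set is a singleton.

The model of [7] is the case $D(q,\gamma,0)=0$. For an example outside that model, let
$$h_u(x)=g(x)+\sigma_u(x_1)_++\sigma'_u(-x_1)_+,\qquad \sigma_u,\sigma'_u\in\{0,1\}.$$
The clusters change across $x_1=0$, and there is no positive gap. If an $O(\gamma)$ fraction of the items has $|x_1|<\gamma$, then $D(2,\gamma,0)=O(KT\gamma^2)$.

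**Notations.** Put
$$L=\lceil\log_2(2nKT)\rceil,\quad b=120L,\quad \tau_j=b^{-j},\quad \delta=(2nKT)^{-3},\quad c=56.$$
The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

## 4 Proposed Algorithm

Audited Clustering of Neural Bandits (A-CNB) accesses $\mathcal F$ only through a single-user predictor. The predictor can be queried at any item without changing its state.

**Definition 4.1 (Base learner).** Let $H(\tau)\ge c\ln(1/\delta)$ be nonincreasing. A deterministic online predictor is a *base learner at scale $\tau$* if it has the following property. Take any $f\in\mathcal F$ and any adaptively generated stream of at most $T$ examples $(x_i,r_i)$, where $r_i\in[0,1]$ has conditional mean $h_i$. With probability at least $1-\delta$, its predictions $\hat y_i$ satisfy
$$\tau\,\#\{i:|\hat y_i-h_i|>\tau/4\}\le c\sum_i\big(|f(x_i)-h_i|-\tau/c\big)_++H(\tau)/\tau.\tag{1}$$

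An *online $\alpha$-cover* is a finite set of rules $g(x_1,\dots,x_i)\in[0,1]$ with the following property. For every $f\in\mathcal F$ and every sequence of at most $T$ items, some rule is within $\alpha$ of $f(x_i)$ at every step. A sup-norm cover is an example. Let $\mathcal N(\alpha)$ be the smallest size of an online $\alpha$-cover. Lemma A.1 constructs base learners with
$$H(\tau)=O\big(\ln(\mathcal N(\tau/28)/\delta)\big).$$

The algorithm has levels $j=1,\dots,L$, and level $j$ uses base learners at scale $\tau_j$. Define
$$P(\tau)=\sqrt{KTnH(\tau)}+\frac{2LKnH(\tau)}{\tau},\qquad H_j=H(\tau_j),\quad P_j=P(\tau_j),\quad \pi_j=\frac{nH_j}{\tau_jP_j}.$$
Note that $\pi_j\le 1/(2LK)$.

In each round, every user $u$ has a set $A_j(u)$ of arms that survive to level $j$. For each such arm, the level produces a raw prediction $z_j(u,a)$, a clipped prediction $y_j(u,a)$ and a sampling rate $p_j(u,a)$. A level starts in *shared mode* and may switch once to *personal mode*.

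**User clustering.** At the start, draw independent shifts $s_i$ uniformly from $[0,\tau_{i-1})$. For each arm $a$, group the users with $a\in A_j(u)$ into *cells* according to the label
$$\big(\lfloor (y_i(u,a)+s_i)/\tau_{i-1}\rfloor\big)_{1\le i<j}.$$
A pair $(u,a)$ has *size class* $k$ if its cell has size in $[2^k,2^{k+1})$. Let $N_{j,k}$ be $1/n$ times the number of class-$k$ pairs at level $j$ so far, including the current round. Let $\bar N$ be $N_{j,k}$ rounded up to an integer power of two, with negative exponents allowed. We call $(k,\bar N)$ an *epoch*.

**Shared and personal prediction.** In shared mode, each user owns a separate base learner for each epoch. The prediction $z_j(u,a)$ is a median of the predictions at $x_{t,a}$ made by the members of the cell. The rate is
$$p_j(u,a)=\tau_j^{-1}\sqrt{n2^{-k}H_j/\bar N}.$$
A sample is given to the epoch's learner of every member of the cell.

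In personal mode, each user has one fresh base learner. It supplies $z_j(u,a)$, receives only that user's samples, and uses the rate $\pi_j$.

**Audit-based switching.** For each level, each user draws an independent uniform *rank* $\iota_{j,u}\in[n]$. The user also keeps one more base learner, the *auditor*, which is trained on that user's rewards at rate $\pi_j/\iota_{j,u}$. A counter $W_{j,u}$ records disagreements between the auditor and the shared prediction.

> **Algorithm 1: A-CNB.** In each round $t$:
>
> 1. Set $A_1(u)=[K]$ and $y_0(u,a)=1/2$ for all $u,a$.
> 2. For $j=1,\dots,L$, form the cells and compute $z_j$ and $p_j$. For each user $u$ with $A_j(u)\ne\emptyset$:
>    - If $\sum_{a\in A_j(u)}p_j(u,a)>1/(2L)$, then $u$ *halts* at level $j$, and all later sets of $u$ are empty.
>    - Otherwise $u$ is *live* at level $j$. Let $y_j$ be the projection of $z_j$ onto $[y_{j-1}-\tau_{j-1},\,y_{j-1}+\tau_{j-1}]$. Let $A_{j+1}(u)$ contain the arms of $A_j(u)$ whose $y_j$ is within $2\tau_j$ of the largest.
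> 3. Divide $[0,1)$ into $2L$ equal slots, one main slot and one audit slot per level. If $u_t$ is live at level $j$, give each $a\in A_j(u_t)$ its own interval of length $p_j(u_t,a)$ in the main slot. In shared mode, also give it an interval of length $\pi_j/\iota_{j,u_t}$ in the audit slot.
> 4. Draw $\xi_t$ uniformly from $[0,1)$. If it falls in one of these intervals, play that arm and give the sample to the corresponding learners only. Otherwise play any arm of the last nonempty set $A_j(u_t)$.
> 5. For each shared level $j$ and each user $u$ live at that level, add to $W_{j,u}$ the number of arms in $A_j(u)$ on which $z_j$ and the auditor differ by more than $\tau_j/2$. If $W_{j,u}>12\,\iota_{j,u}P_j/\tau_j$ for some $u$, switch level $j$ to personal mode.

A round makes $O(nKL)$ calls to base learners, a logarithmic factor more than the number of network evaluations in [7].

## 5 Regret Analysis

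Write $\gamma'=\gamma/(4b^2)$, and set $H(\infty)=P(\infty)=0$.

**Theorem 5.1.** On every instance, A-CNB satisfies
$$\mathbf R_T\le O(L^6)\inf_{q,\gamma,\varepsilon}\Big\{S(\varepsilon)+D(q,\gamma,\varepsilon)+\varepsilon T+\sqrt{KT\,q\,H(\varepsilon)}+\sqrt{KT\,n\,H(\gamma')}\Big\},$$
where $q\ge1$, $\gamma\in(0,1]\cup\{\infty\}$ and $\varepsilon\in(0,1]$.

The complexity at the fine scale $\varepsilon$ is paid $q$ times. Only the complexity at the coarse scale $\gamma'$ is paid $n$ times. The algorithm receives none of $q,\gamma,\varepsilon$.

The bound covers both extremes. If all users agree, take $q=1$ and $\gamma=\infty$ to get the rate for one user. For an arbitrary population, take $q=n$ and $\gamma=\varepsilon$, and let $V_{t,a}$ be a maximal $\varepsilon$-separated subset of the users' values. Then $D=0$, and we get the rate for $n$ independent users.

In particular, for a finite realizable class the same algorithm has regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$ when users agree and $\widetilde O(\sqrt{KTn\log|\mathcal F|})$ in every case.

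The theorem also gives the squared-error form sought in [7]. Let $S_2$ be defined as in Definition 3.1, with summand $(f-h_u)^2$. Since $(z-\varepsilon)_+\le z^2/(4\varepsilon)$, the term $S(\varepsilon)$ can be replaced by $\sqrt{TS_2}$, with no factor $q$.

Appendix B gives the following cases, for every $q$ and $\gamma$.

| Class | Regret beyond $S(0)+D(q,\gamma,0)$, up to logarithms |
|---|---|
| NTK or other kernel ball of radius $B\ge1$ | $\sqrt B\,(Kq)^{1/4}T^{3/4}+B\sqrt{KTn}/\gamma$ |
| $\ln\mathcal N(\alpha)=\widetilde O(\alpha^{-p})$ | $T(Kq/T)^{1/(2+p)}+\sqrt{KTn\gamma^{-p}}$ |

When the class admits useful confidence intervals, the term in $n$ loses its factor $\sqrt T$.

**Theorem 5.2.** Suppose $h_u(t,a)=f_u(x_{t,a})$ for some $f_u\in\mathcal F$. Suppose also that $\mathcal F$ has sup-norm $\alpha$-covers of size $(3/\alpha)^d$, and finite eluder dimension $d_E(\tau)\ge1$ at each scale $\tau$. Then A-CNB with the personal mode of Appendix B satisfies, for all $q\ge1$ and $\gamma\in(0,1]$ simultaneously,
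$$\mathbf R_T=\widetilde O\Big(D(q,\gamma,0)+\sqrt{KTqd}+\frac{Kn\,d\,d_E(\gamma')}{\gamma}\Big).$$

For linear rewards with an exact gap, this is $\widetilde O(\sqrt{KTqd}+Knd^2/\gamma)$. It improves both terms of the CAB bound, since $\lambda\le1/d$ there. It also needs neither stochastic contexts nor the value of $\gamma$.

## 6 Lower Bounds

For $p>0$, let items be pairs $(\omega,i)\in[0,1]\times[KT]$. Let $\mathcal F_p$ consist of the functions $\omega+\beta+\theta_i$ clipped to $[0,1]$, where $\beta\in[0,1]$ and $\sum_i|\theta_i|^p\le1$.

At most $(2/\alpha)^p$ coordinates of $\theta$ exceed $\alpha/2$ in absolute value. Discretizing these and $\beta$ shows that $\ln\mathcal N(\alpha)=\widetilde O(\alpha^{-p})$. Put $\rho_G=(4KG/T)^{1/(2+p)}$.

**Theorem 6.1.** Fix $p>0$. Let $K\ge2$ and $2\le q\le n$ be integers, and let $0<\gamma\le1/(8q)$, $\bar D\ge0$ and $T\ge4^{3+p}Kn$. Consider the instances realizable in $\mathcal F_p$ with $D(q,\gamma,0)\le\bar D$. For learners that know $q,\gamma,\bar D$, the minimax regret is
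$$\widetilde\Theta\Big(\min\Big\{T\rho_n,\ \ T\rho_q+\sqrt{KTn\gamma^{-p}}+\bar D\Big\}\Big).$$
A-CNB attains this rate for all such $(q,\gamma,\bar D)$ simultaneously.

Thus the dependence on $n$ cannot be removed for general classes. Even two exact clusters with a known constant gap cost $\Omega(\sqrt{KTn})$.

The next result treats clusters that merge continuously, as in the example of Section 3.

**Corollary 6.2.** Fix $p,\alpha>0$ and $q\ge2$, and let $T/(Kn)$ exceed a sufficiently large constant. Consider the instances realizable in $\mathcal F_p$ with $D(q,\gamma,0)\le T\gamma^{1+\alpha}$ for all $\gamma\in(0,1]$. Their minimax regret is
$$\widetilde\Theta\Big(T(K/T)^{\frac1{2+p}}+T(Kn/T)^{\frac1{2+p/(1+\alpha)}}\Big).$$
A-CNB attains it without knowing $\alpha$.

In this regime, collaboration lowers the entropy exponent faced by each user from $p$ to $p/(1+\alpha)$.

## 7 Conclusion

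With item-dependent clusters, users need to be learned individually only to the accuracy that separates them. Random audits find that accuracy at logarithmic cost, whether or not an exact gap exists.

The results have limits. Items are fixed in advance, and users arrive uniformly. The lower bounds concern worst-case classes of a given entropy. The reduction is efficient, but the generic base learner enumerates a cover, so we claim no polynomial-time implementation for neural networks.

## A Proof Details of Theorem 5.1

We construct the base learner in A.1 and bound the cost of sharing in A.2. In A.3 we show that each level pays about the smaller of its shared and personal costs. We sum over levels in A.4.

Fix $q,\gamma,\varepsilon$, functions $f_u\in\mathcal F$, and admissible sets $V_{t,a}$. Let
$$S_u=\sum_{t,a}\big(|f_u(x_{t,a})-h_u(t,a)|-\varepsilon\big)_+,\qquad S=\frac1n\sum_uS_u,$$
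and let $D$ be the sum in Definition 3.2 for these sets. We take infima at the end. We consider only levels with $\tau_j\ge3c\varepsilon$, and we omit the arguments $(t,a)$ when they are clear.

A *pair* at level $j$ is a pair $(u,a)$ with $a\in A_j(u)$ in some round. Sums over pairs include all rounds. A pair is *live* if its user is live at that level. A *mistake* is a live pair with $|z_j-h_u|>\tau_j$. Define
$$M_j=\frac{\tau_j}{n}\,\mathbb E\,\#\{\text{mistakes at level }j\},$$
$$X_j=\tau_j\,\mathbb E\,\#\{t:\ u_t\text{ halts or is sampled at level }j\}.$$
The user $u_t$ is uniform and independent of the predictions. Hence $M_j/\tau_j$ is also the expected number of mistakes made on served users.

The *shadow run* of level $j$ keeps that level in shared mode forever, with the same users, draws $\xi_t$ and rewards $r_{t,a}$. It agrees with the real run until the switch.

Each level has its own slots, so no level affects an earlier one. Audit samples do not affect shared learners either. Therefore **the live pairs and shared predictions of the shadow run are independent of the ranks $(\iota_{j,u})_u$.** Define
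$$U_j=\frac{\tau_j}{n}\,\mathbb E\,\#\{\text{live pairs of the shadow run with }|z_j-h_u|>\tau_j/4\}.$$

### A.1 Analysis for the base learner

**Lemma A.1.** Base learners exist with $H(\tau)=3136\ln(\mathcal N(\tau/28)/\delta)$.

*Proof.* Put $\alpha=\tau/28$, $\lambda=\alpha/2$ and $\mathcal N=\mathcal N(\alpha)$. Let $\psi$ be the odd function that equals $0$ on $[0,3\alpha]$, equals $1$ on $[4\alpha,\infty)$, and is linear in between.

For a rule $g$ of the cover, write $g_i$ for its prediction and $\psi_{g,i}=\psi(g_i-\hat y_i)$. At step $i$, give it the weight
$$w_g=\exp\sum_{l<i}\big(\lambda\psi_{g,l}(r_l-\hat y_l)-\lambda^2|\psi_{g,l}|\big).$$
Predict the smallest root $\hat y_i\in[0,1]$ of $y\mapsto\sum_gw_g\psi(g_i-y)$. A root exists because this function is continuous, nonnegative at $0$ and nonpositive at $1$.

Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the total weight never increases. So for every $g$,
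$$\sum_i\big(\lambda\psi_{g,i}(r_i-\hat y_i)-\lambda^2|\psi_{g,i}|\big)\le\ln\mathcal N.$$

By Hoeffding's lemma, $\exp\sum_i(\lambda\psi_{g,i}(h_i-r_i)-\lambda^2|\psi_{g,i}|)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ it stays below $\mathcal N/\delta$ for all $g$. Adding the two bounds and dividing by $\lambda$ gives
$$\sum_i\big(\psi_{g,i}(h_i-\hat y_i)-\alpha|\psi_{g,i}|\big)\le4\ln(\mathcal N/\delta)/\alpha .$$

Take the rule $g$ that tracks $f$, and put $m_i=(|f(x_i)-h_i|-\alpha)_+$. Then $|g_i-h_i|\le2\alpha+m_i$, so
$$\sum_i|\psi_{g,i}|\big(|g_i-\hat y_i|-3\alpha\big)\le\sum_im_i+4\ln(\mathcal N/\delta)/\alpha .$$
Each term on the left is nonnegative, and it is at least $\alpha$ when $|g_i-\hat y_i|\ge4\alpha$.

If $|\hat y_i-h_i|>7\alpha$, then either $|g_i-\hat y_i|\ge4\alpha$ or $m_i>\alpha$. Hence
$$\alpha\,\#\{i:|\hat y_i-h_i|>7\alpha\}\le2\sum_im_i+4\ln(\mathcal N/\delta)/\alpha .$$
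Multiplying by $28$ gives (1). ∎

Since $\delta T\le1$, inequality (1) also holds in expectation with $2H$ in place of $H$. For a learner started at a random round, it holds conditionally on the past.

### A.2 Analysis for shared prediction

**Lemma A.2.** For a live pair at level $j$,
$$|y_j-h_u|\le\tau_j+\eta_j,\qquad \eta_j=2b\sum_{i\le j}\tau_i\,\mathbb 1\{\text{the pair is a mistake at level }i\}.$$

*Proof.* The claim holds for $j=0$. Let $h'$ be the projection of $h_u$ onto the clipping interval of level $j$. By induction, $|h_u-h'|\le\eta_{j-1}$. Projection is a contraction, so $|y_j-h'|\le\min\{|z_j-h_u|,\,2\tau_{j-1}\}$. The triangle inequality finishes the proof. ∎

Let $N_{j,k}$ now denote the final value of the counter, and define
$$\phi_k(N)=\min\Big\{\tau_jN,\ \sqrt{n2^{-k}H_jN}\Big\},\qquad\Phi_j=\sum_k\mathbb E\,\phi_k(N_{j,k}).$$
The function $\phi_k$ is increasing, concave and subadditive, and $\phi_k(N/2)\le\phi_k(N)/\sqrt2$. Every epoch that occurs has $\bar N<2N_{j,k}$ and contains at most $n\bar N$ pairs. Summing a geometric series gives
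$$\sum_{\bar N\text{ occurring}}\phi_k(\bar N)\le7\phi_k(N_{j,k}).\tag{2}$$

**Lemma A.3.** $\ \Phi_j\le2L\sqrt{KTqH_j}+2D+\sum_{i<j}b^{i-j}M_i$.

*Proof.* Put $d_u=\operatorname{dist}(h_u,V_{t,a})$. Call a level-$j$ pair *regular* if $d_u\le\tau_j$ and it is not a mistake at any earlier level. By Lemma A.2, for each regular pair there is a point $m\in V_{t,a}$ with $|y_i-m|\le2\tau_i$ for all $1\le i<j$.

The interval $[m-2\tau_i,m+2\tau_i]$ meets two intervals of the $i$-th grid with probability $4/b$, and one otherwise. The shifts are independent. So the expected number of labels compatible with $m$ is at most $(1+4/b)^L\le2$.

A class-$k$ cell has fewer than $2^{k+1}$ users. The regular part of $N_{j,k}$ therefore has expectation at most $4qKT\,2^k/n$. By Jensen's inequality, it contributes at most $2\sqrt{KTqH_j}$ to $\Phi_j$. There are at most $L$ size classes.

By subadditivity, each remaining pair contributes at most $\tau_j/n$. If $d_u>\tau_j$, then $\tau_j\le2(d_u-\varepsilon)$, so these pairs contribute at most $2D$. The mistakes of level $i$ contribute at most $(\tau_j/\tau_i)M_i$. ∎

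Let $j^*$ be the least integer with $\tau_{j^*-1}\le\gamma/4$, so that $\tau_{j^*}\ge\gamma'$. If $\gamma=\infty$, put $j^*=0$.

**Lemma A.4.** For $j>j^*$,
$$U_j\le4c\Big(S+16D+32b\sum_{i\le j^*}M_i\Big)+28\Phi_j.$$

*Proof.* We work in the shadow run.

*Step 1: from medians to base learners.* Fix an epoch $(k,\bar N)$, whose rate $p$ is constant. If a median errs by more than $\tau_j/4$, then so do at least half of the learners in its cell.

Each live pair is sampled with conditional probability $p/n$. Apply (1) in expectation to the learner of user $v$, with comparator $f_v$. Divide by $p$, multiply by $2^{1-k}$, and sum over $v$. Every cell $C$ of this epoch satisfies $2/|C|\le2^{1-k}\le4/|C|$. So the epoch contributes to $U_j$ at most
$$\frac{4c}{n}\,\mathbb E\sum_{\text{pairs}}\frac1{|C|}\sum_{v\in C}\big(|f_v-h_u|-3\varepsilon\big)_+\ +\ 4\sqrt{n2^{-k}H_j\bar N}\,\Pr(\text{the epoch occurs}),$$
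where $C$ is the cell of the pair.

The contribution is also at most $\tau_j\bar N\Pr(\text{the epoch occurs})$. We may therefore replace the square root by $\phi_k(\bar N)$. By (2), these second terms sum to at most $28\Phi_j$.

For any choice of one number $m_C$ per cell, the triangle inequality bounds the sum of the first terms by
$$4c\Big(S+\frac2n\,\mathbb E\sum_{\text{pairs}}\big(|h_u-m_C|-\varepsilon\big)_+\Big).\tag{3}$$

*Step 2: choosing $m_C$.* If $\gamma=\infty$, take the single point of $V_{t,a}$, and the lemma follows.

Otherwise, all members of $C$ have $y_{j^*}$ in the same grid interval of length $\tau_{j^*-1}$. Let $w$ be its midpoint. By Lemma A.2, $|h_u-w|\le\gamma/4+\eta$, where $\eta=\eta_{j^*}$. Let $m_C$ and $m_u$ be points of $V_{t,a}$ nearest to $w$ and to $h_u$, respectively.

If $m_u=m_C$, then $|h_u-m_C|=d_u$. If not, separation gives $|w-m_u|\ge\gamma/2$, and hence $d_u+\eta\ge\gamma/4\ge2\varepsilon$. In that case,
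$$|h_u-m_C|\le|h_u-w|+|w-m_u|\le\gamma/2+2\eta+d_u\le4(d_u+\eta).$$
In both cases,
$$\big(|h_u-m_C|-\varepsilon\big)_+\le8\big((d_u-\varepsilon)_++\eta\big).$$
Substitute this into (3) and use $\frac1n\mathbb E\sum_{\text{pairs}}\eta\le2b\sum_{i\le j^*}M_i$. ∎

### A.3 Bridge between shared and personal prediction

Let $Q_j$ be $\tau_j$ times the expected number of mistakes and samples on served users while level $j$ is in personal mode.

Condition on the history up to the switch. By (1), the mistakes cost at most $cS+2nH_j/(\tau_j\pi_j)=cS+2P_j$. The samples cost at most $\tau_j\pi_jKT\le P_j$. The total is also at most $2KT$. Hence
$$Q_j\le cS+\min\{3P_j,\,2KT\}\cdot\Pr(\text{level }j\text{ switches}).\tag{4}$$

**Lemma A.5.** The following bounds hold.

(a) $Q_j\le U_j+3cS+1$.

(b) $M_j\le\min\{\,2U_j+3cS+1,\ \ 53P_j+5cS\,\}$.

(c) $X_j\le14L\Phi_j+L\sqrt{KTH_j}+Q_j$.

*Proof.* We drop the index $j$ from $\tau,H,P,\pi,\iota_u$ and $W_u$.

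*Accuracy of the auditors.* Let $\zeta_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Conditionally, $\mathbb Ee^{-\zeta_t}\le e^{-\mu_t/2}$ and $\mathbb Ee^{\zeta_t}\le e^{2\mu_t}$. By Markov's inequality, each of the following holds with probability at least $1-\delta$:
$$\sum\mu_t\le2\sum\zeta_t+2\ln(1/\delta),\qquad\sum\zeta_t\le2\sum\mu_t+\ln(1/\delta).\tag{5}$$

In the shadow run, let $Y_u$ count the live pairs of user $u$ on which the auditor errs by more than $\tau/4$. Each live pair reaches the auditor with conditional probability $\kappa=\pi/(n\iota_u)$.

By (1) and the second part of (5), the number of sampled errors is at most
$$\frac H{\tau^2}+\frac c\tau\big(2\kappa S_u+\ln(1/\delta)\big)\le\frac{2H}{\tau^2}+\frac{2c\kappa S_u}{\tau}.$$
The first part of (5) then gives $\kappa Y_u\le6H/\tau^2+4c\kappa S_u/\tau$. So outside an event of probability $3n\delta$, every user satisfies
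$$Y_u\le\iota_uY+B_u,\qquad Y=6P/\tau,\quad B_u=4cS_u/\tau.\tag{6}$$

*(a) A switch is unlikely when sharing works.* Let $Z'_u$ count the live pairs of $u$ in the shadow run with $|z_j-h_u|>\tau/4$. Then $W_u\le Z'_u+Y_u$. A switch needs $W_u>2\iota_uY$ for some $u$. Under (6), this forces $\iota_u<(Z'_u+B_u)/Y$.

The rank $\iota_u$ is uniform and independent of $Z'_u$, so
$$\Pr(\text{switch})\le\sum_u\frac{\mathbb EZ'_u+B_u}{nY}+3n\delta=\frac{U_j+4cS}{6P}+3n\delta .$$
Together with (4), this proves (a).

*(b) A switch comes quickly when sharing fails.* The first bound follows from $M_j\le U_j+Q_j$ and (a).

For the second, let $Z_u(t)$ count the mistakes of user $u$ in the shadow run through round $t$, and put $Z(t)=\sum_uZ_u(t)$. Each mistake is either an auditor error or a recorded disagreement. If (6) holds and there is no switch by the end of round $t$, then
$$Z_u(t)\le3\iota_uY+B_u\quad\text{for all }u.\tag{7}$$

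Let $Z^*$ be the largest value of $Z(t)$ over the times $t\ge0$ that satisfy (7). Condition on all the sequences $Z_u(\cdot)$, which leaves the ranks independent and uniform. For every real $z$, we have $\Pr(\iota_u\ge z)\le e^{(1-z)/n}$.

If $Z^*\ge s$, then (7) holds at the first time that $Z(t)\ge s$. Multiplying over users gives
$$\Pr(Z^*\ge s)\le\exp\Big(1-\frac{s-\sum_uB_u}{3nY}\Big).$$
Integrating over $s$ yields $\mathbb EZ^*\le\sum_uB_u+3enY$.

The switching round adds at most $nK$ mistakes, and failure of (6) adds at most $1$ to $M_j$. Shared mode therefore contributes at most
$$4cS+18eP+K+1\le4cS+50P.$$
By (4), personal mode adds at most $cS+3P$.

*(c) Exploration.* In shared mode, the probability that a served user $u$ halts or gives a main sample is at most $2L\sum_a\min\{1,p_j(u,a)\}$. An epoch thus costs at most $2L\phi_k(\bar N)$. By (2), all epochs together cost at most $14L\Phi_j$.

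The audits cost at most
$$\tau KT\pi\,\mathbb E[1/\iota_u]\le LKTH/P\le L\sqrt{KTH}.$$
Personal mode never halts, and its samples cost at most $Q_j$. ∎

### A.4 Main Proof

*Step 1: reduction to levels.* If $3c\varepsilon>1$, the theorem is trivial. Otherwise, let $\ell\in\{0,\dots,L\}$ be the largest index with $\tau_\ell\ge3c\varepsilon$. Then $T\tau_\ell\le3cb\,\varepsilon T+1$.

In a given round, let $i$ be the first level at which $u_t$ halts, is sampled, or has a mistake. Put $i=\ell+1$ if there is no such level up to $\ell$. The played arm lies in $A_i(u_t)$.

By Lemma A.2, the predictions for $u_t$ at every level $l<i$ are accurate to within $\tau_l$. Hence $A_i(u_t)$ contains a best arm, and all its arms are within $4\tau_{i-1}$ of the best. Summing over rounds,
$$\mathbf R_T\le4T\tau_\ell+4b\sum_{j\le\ell}(M_j+X_j).\tag{8}$$

*Step 2: induction over levels.* Put
$$\Xi=S+D+\sqrt{KTqH(\varepsilon)}+P(\gamma'),$$
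so that $\Xi\ge1$. For $j\le\min\{j^*,\ell\}$, we have $P_j\le P(\gamma')$. Lemma A.5(b) and (4) then give $M_j=O(\Xi)$ and $Q_j=O(\Xi)$.

For $j^*<j\le\ell$, Lemmas A.3, A.4 and A.5(b) give
$$M_j\le C\,bL\,\Xi+56\sum_{i<j}b^{i-j}M_i$$
for an absolute constant $C$. Since $56/(b-1)\le1/2$, induction yields $M_j=O(bL\,\Xi)$ for all $j\le\ell$.

Lemma A.3 now gives $\Phi_j=O(L\,\Xi)$. Lemmas A.4 and A.5 then give $Q_j=O(L^2\Xi)$ and $X_j=O(L^2\Xi)$. By (8),
$$\mathbf R_T\le O(L^4)\Big(S+D+\varepsilon T+\sqrt{KTqH(\varepsilon)}+P(\gamma')\Big).\tag{9}$$

*Step 3: simplifying $P$.* If $\gamma=\infty$, we are done. Otherwise put $R=\sqrt{KTnH(\gamma')}$. If $\gamma'T\ge R$, then $P(\gamma')\le3LR$, and the theorem follows.

If $\gamma'T<R$, put $\tilde\gamma=4b^2R/T$. When $\tilde\gamma>1$, we have $\mathbf R_T\le T\le4b^2R$.

When $\tilde\gamma\le1$, apply (9) with the parameters $(n,\tilde\gamma,\max\{\varepsilon,\tilde\gamma\})$. Maximal $\tilde\gamma$-separated subsets of the users' values give $D=0$. Monotonicity of $H$ bounds the square-root term by $R$ and gives $P(R/T)\le3LR$. Hence
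$$\mathbf R_T\le O(L^4)\big(S+\varepsilon T+b^2R\big).$$
Taking infima completes the proof. ∎

## B Connections with the Neural Tangent Kernel and Other Classes

**Kernel balls.** Let $f(x)=\langle w,\varphi(x)\rangle$ with $\|w\|\le B$ and $\|\varphi(x)\|\le1$. Normalized neural tangent features [13] are an example.

Index the rules by sequences $\sigma\in\{-1,0,1\}^T$ with at most $B^2/\alpha^2$ nonzero entries. A rule starts at $w_1=0$, predicts $\langle w_i,\varphi(x_i)\rangle$ clipped to $[0,1]$, and sets $w_{i+1}=w_i+\alpha\sigma_i\varphi(x_i)$.

To track $f$, let $\sigma_i$ be the sign of $\langle w-w_i,\varphi(x_i)\rangle$ when this exceeds $\alpha$ in absolute value, and let $\sigma_i=0$ otherwise. Each nonzero step lowers $\|w-w_i\|^2$ by at least $\alpha^2$, so this sequence is among the indices. Thus $\ln\mathcal N(\alpha)\le(B^2/\alpha^2)\ln(2T+1)$.

The first row of the table in Section 5 follows with $\varepsilon=\sqrt B(Kq/T)^{1/4}$, and the second with $\varepsilon=(Kq/T)^{1/(2+p)}$. Each bound is trivial if its $\varepsilon$ exceeds $1$.

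**Proof of Theorem 5.2.** The derivation of (9) uses only three facts about $P$ and the personal mode:

- $P$ is nonincreasing and $P(\tau)\ge\sqrt{KTH(\tau)}+2LKnH(\tau)/\tau$.
- Personal rates are at most $1/(2LK)$.
- Inequality (4) holds.

We use Propositions 2 and 3 of Russo and Van Roy [19]. Consider the set of functions whose summed squared distance from the least-squares fit, over the samples so far, is at most $\beta$. For a suitable $\beta=O(dL)$, this set contains the true function at all times with probability at least $1-2\delta$. Moreover, at most $(4\beta/\tau^2+1)d_E(\tau)$ samples can be taken at points where its width exceeds $\tau$.

In personal mode at scale $\tau$, predict with the least-squares fit. Use the rate $1/(2LK)$ where the width exceeds $\tau$, and the rate $0$ elsewhere. Set
$$P(\tau)=\sqrt{KTH(\tau)}+\frac{2LKn}{\tau}\big(H(\tau)+(4\beta+1)d_E(\tau)\big).$$

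The expected number of wide arms met by a served user is $2LK$ times that user's expected number of samples. Other mistakes require the confidence set to fail. So the cost after a switch is at most
$$\tau n\Big((2LK+1)(4\beta/\tau^2+1)d_E(\tau)+1\Big)\le3P(\tau).$$
This proves (4). Now apply (9) with $S=0$ and $\varepsilon=1/T$. ∎

## C Proof Details of Theorem 6.1

**Construction.** Fix an integer $G\le n$ and a number $\Delta\in[\rho_G,1/4]$. Put
$$s=\lfloor\Delta^{-p}\rfloor,\qquad m=\big\lfloor\Delta\sqrt{T/(4sGK)}\big\rfloor\ge1.$$
Split the users into $G$ nearly equal groups, each with a known offset $\beta\in[0,1/4]$.

Create $s$ blocks of $m$ menus each. A menu has one *safe* item with $\omega=1/4+\Delta/2$ and $K-1$ *risky* items with $\omega=1/4$. All these items have distinct indices. Show each menu $\lfloor T/(sm)\rfloor$ times, and offer $K$ copies of a safe item in the remaining rounds.

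Independently for each group and block, with probability $1/2$ choose one risky item uniformly and raise its mean by $\Delta$ for that group. Rewards are Bernoulli, with means in $[1/4,3/4]$. Every user's function lies in $\mathcal F_p$ because $s\Delta^p\le1$.

**Lemma C.1.** Under this prior, every learner has expected regret $\Omega(\sqrt{KTG\Delta^{-p}})$. If all offsets are zero, every instance in the support satisfies
$$D(2,\Delta,0)=0\qquad\text{and}\qquad D(1,\infty,0)\le4\sqrt{KTG\Delta^{-p}}.$$

*Proof.* We use a standard change of measure [6]. Fix a group and a block, and condition on all other random choices of the prior. Let $\Pr_0$ be the law when no item is raised, and $\Pr_x$ the law when item $x$ is raised. Let $n_x$ count the group's pulls of $x$.

The number of visits of the group to a given menu is binomial, with mean
$$\nu\ge\frac{T}{4smG}\ge\frac{mK}{\Delta^2}\ge16.$$

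If $\sum_x\mathbb E_0n_x\ge m(K-1)/(200\Delta^2)$, where the sum is over risky items, then the regret of this group in this block under $\Pr_0$ is $\Omega(mK/\Delta)$.

Otherwise, at least half of the risky items have $\mathbb E_0n_x\le1/(100\Delta^2)$. For each such item,
$$\mathrm{KL}(\Pr\nolimits_0\,\|\,\Pr\nolimits_x)\le6\Delta^2\,\mathbb E_0n_x\le0.06.$$
Markov's and Pinsker's inequalities give $\Pr_x(n_x>\nu/4)\le0.04+0.18$. The group visits the menu of $x$ fewer than $\nu/2$ times with probability at most $e^{-\nu/8}<0.14$.

So with probability at least $1/2$, the group misses $x$ at least $\nu/4$ times, losing at least $\Delta/2$ each time. The regret under $\Pr_x$ is then $\Omega(\Delta\nu)=\Omega(mK/\Delta)$.

Summing over the $Gs$ choices of group and block gives $\Omega(GsmK/\Delta)=\Omega(\sqrt{KTG\Delta^{-p}})$.

With zero offsets, each item has at most two values, and they differ by $\Delta$. Taking the unraised value as the only center gives $D(1,\infty,0)\le\Delta T/m\le4\sqrt{KTGs}$. ∎

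**Proof of Theorem 6.1.** The upper bound is Theorem 5.1, applied with the parameters $(q,\gamma,\rho_q)$ and $(n,\rho_n,\rho_n)$.

For the lower bound, note that $\sqrt{KTG\rho_G^{-p}}=T\rho_G/2$ and $\rho_n\le1/4$. Offsets are zero unless stated otherwise. If $\gamma\le\rho_n$, Lemma C.1 with $G=n$ and $\Delta=\rho_n$ gives $\Omega(T\rho_n)$.

If $\gamma>\rho_n$, use three priors.

1. Take $G=q$, $\Delta=\rho_q$, and offsets $0,2\gamma,\dots,2(q-1)\gamma$. Each item has $q$ values at least $\gamma$ apart. The regret is $\Omega(T\rho_q)$.
2. Take $G=n$ and $\Delta=\gamma$. The regret is $\Omega(\sqrt{KTn\gamma^{-p}})$.
3. If $\bar D>4\sqrt{KTn\gamma^{-p}}$, take $G=n$ and choose $\Delta\in[\rho_n,\gamma]$ with $4\sqrt{KTn\Delta^{-p}}=\min\{\bar D,2T\rho_n\}$. Then $D(q,\gamma,0)\le D(1,\infty,0)\le\bar D$, and the regret is $\Omega(\min\{\bar D,T\rho_n\})$. For smaller $\bar D$, the second prior already gives $\Omega(\bar D)$.

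The largest of the three bounds is at least a third of their sum. ∎

**Proof of Corollary 6.2.** For the upper bound, take $\varepsilon=(K/T)^{1/(2+p)}$ and $\gamma=(Kn/T)^{1/(2+2\alpha+p)}$ in Theorem 5.1.

For the lower bound, Lemma C.1 with $G=1$ and $\Delta=\rho_1$ gives the first term.

For the second term, take $G=n$ and $\Delta=(16Kn/T)^{1/(2+2\alpha+p)}$, which lies in $[\rho_n,1/4]$. Then $4\sqrt{KTn\Delta^{-p}}=T\Delta^{1+\alpha}$. By Lemma C.1, $D(q,\gamma,0)$ is zero for $\gamma\le\Delta$, and it is at most $T\Delta^{1+\alpha}\le T\gamma^{1+\alpha}$ for $\gamma>\Delta$. These instances are therefore admissible, and the regret is $\Omega(T\Delta^{1+\alpha})$. ∎
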